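# Decomposing Random Orthogonal Tensor Networks with Cycles in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a tensor network from the tensor it generates, when the tensors at the vertices are orthogonally decomposable. Halaseh, Muller and Robeva solved this problem for several kinds of tensor trains and asked about rings and general networks. We give a polynomial-time algorithm for every fixed simple graph of minimum degree at least two, with one dangling edge at each vertex. This includes rings of every length, grids and complete graphs. We assume that all edges have the same large dimension, that the bases on the internal edges are independent and uniformly random, and that the coefficients at each vertex have comparable sizes. If the graph has a vertex of degree two, we also assume that the coefficients do not cluster. With high probability, the algorithm finds the graph, and it finds all vectors and coefficients to any desired accuracy. Under sufficiently small noise, the relative error of the output is at most a constant times that of the input.

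*Keywords:* tensor networks, tensor rings, orthogonally decomposable tensors, average-case algorithms, random matrices.

*MSC2020:* 15A69, 15B10, 60B20.

## 1 Introduction

An orthogonally decomposable (odeco) tensor can be decomposed efficiently [1, 2], but few tensors are odeco. Halaseh, Muller and Robeva [3] enlarged this class by placing an odeco tensor at each vertex of a tensor network. They gave algorithms for trains of length two, and for longer symmetric trains under a rank condition. Semnani and Robeva [4] found equations for the symmetric trains of length two. One of the questions left open in [3] is whether orthogonal tensor rings, and orthogonal networks in general, can be decomposed.

The algorithms of [3] start at the end of a train. That vertex has two dangling edges, so a matrix slice of the tensor reveals its vectors. A ring has no such vertex. In a ring of length three, moreover, every flattening of the tensor typically has full rank.

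Some results are known for rings with unstructured vertices. Chen, Li and Lu [5] analyzed alternating least squares and exhibited spurious local minima. Chen, Chen and Zhang [6] gave an exact algorithm when the dangling dimensions are at least the square of the internal dimension. In our setting these dimensions are equal. Chizewer, Everett, Mithal and Qiao [7] solved a related problem on average, namely deciding whether two given tensors differ by orthogonal changes of basis. Here only one tensor is given.

We answer the question of [3] in the average case, for networks with one dangling edge at each vertex. Theorem 1 covers every fixed simple graph of minimum degree at least two, in large dimension, with random internal bases. For minimum degree at least three, the coefficients need only have comparable sizes, and they may all be equal. Otherwise they must also be spread out, as independent samples from a bounded density are. The algorithm is not told the edges of the graph.

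The main idea is to contract two copies of the tensor along all modes but two. This gives a linear map from matrices on one mode to matrices on another. After its leading term is removed, the map yields matrices that are nearly diagonal in the unknown basis. At a vertex of degree two, the off-diagonal error can be as large as the diagonal, and we remove it with a spectral filter. The resulting approximate bases determine the edges approximately. A constrained Gauss–Newton iteration then converges to the decomposition.

Several ingredients come from earlier work. One-mode Gram matrices underlie the higher-order SVD [8], and the two-mode map is known in quantum information as realignment [9]. We use the matrix chaos inequality of [10], and norm bounds by vertex separators in the manner of graph matrices [11]. The sum of squares in Section 4.4 is the quadratic pseudospectrum of [12].

Section 2 states the problem and the theorem. Section 3 collects probabilistic estimates. Sections 4, 5 and 6 treat the three steps of the algorithm, and Section 7 lists open problems.

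## 2 Background

### 2.1 Orthogonal Tensor Networks

Let $G=(V,E)$ be a simple graph on $V=[d]$. At each vertex $v$ we place an odeco tensor
$$\mathcal X_v=\sum_{i=1}^n\lambda_v(i)\,u_{v,i}\otimes\bigotimes_{w\sim v}c_{vw,i},$$
where the $u_{v,i}$ and the $c_{vw,i}$ are the columns of orthogonal $n\times n$ matrices $U_v$ and $C_{vw}$. The first mode is the **dangling edge** of $v$. Contracting along $E$ gives
$$\mathcal T=\sum_{i_1,\dots,i_d}\ \prod_{v}\lambda_v(i_v)\prod_{vw\in E}Q_{vw}(i_v,i_w)\ u_{1,i_1}\otimes\cdots\otimes u_{d,i_d},\tag{1}$$
where $Q_{vw}=C_{vw}^\top C_{wv}=Q_{wv}^\top$. Only these orthogonal products affect $\mathcal T$, so we take $(U_v,\lambda_v,Q_e)$ as the parameters.

Three operations leave $\mathcal T$ unchanged: permuting the terms at a vertex, changing the signs of an even number of factors in one term, and scaling the $\mathcal X_v$ by numbers with product one. Parameters related by these operations are called **equivalent**.

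**Definition 1.** Let $\mu_v(i)=n\lambda_v(i)^2/\sum_j\lambda_v(j)^2$. The coefficients are **$\kappa$-balanced** if $\kappa^{-1}\le\mu_v(i)\le\kappa$ for all $v,i$. They are **$\kappa$-spread** if, in addition, for each $v$ every interval of length $n^{-1/3}$ contains at most $\kappa n^{2/3}$ of the $\mu_v(i)$.

Independent samples from a bounded density on a compact subinterval of $(0,\infty)$ are $\kappa$-spread with high probability, for some constant $\kappa$.

### 2.2 The Decomposition Problem

**Problem 1.** Given $\mathcal T$ as in (1), find $E$, and find the parameters up to equivalence.

Some assumption on the $Q_e$ is necessary. For instance, if every $Q_e$ is the identity, then all connected graphs give the same tensor.

**Theorem 1.** *Fix $d\ge3$ and $\kappa\ge1$. There are constants $n_0$ and $C$ and a randomized algorithm with the following property. Let $n\ge n_0$, and let $\mathcal T$ be as in (1), with fixed $U_v$ and $\lambda_v$, and with independent Haar distributed $Q_e\in O(n)$. Assume one of the following:*

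- *(A) $G$ has minimum degree at least three, and the coefficients are $\kappa$-balanced.*
- *(B) $G$ has minimum degree at least two, and the coefficients are $\kappa$-spread.*

*The algorithm is told which case holds. It receives $\varepsilon\in(0,1)$ and a tensor $\widetilde{\mathcal T}$ with $\nu:=\|\widetilde{\mathcal T}-\mathcal T\|_F/\|\mathcal T\|_F\le n^{-3}$. With probability at least $1-C/n$, it returns $E$, orthogonal matrices $\hat U_v,\hat Q_e$ and vectors $\hat\lambda_v$ such that, for an equivalent choice of the true parameters,*
$$\frac{\|\hat U_v-U_v\|_F}{\sqrt n},\quad\frac{\|\hat Q_e-Q_e\|_F}{\sqrt n},\quad\frac{|\hat\lambda_v-\lambda_v|}{|\lambda_v|}\ \le\ C(\nu+\varepsilon).$$
*Its running time is polynomial in the input size $n^d$ and in $\log(1/\varepsilon)$.*

We count real arithmetic operations, and we treat eigendecompositions and Gaussian sampling as exact. The algorithm has three steps.

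1. Approximate each $U_v$ in operator norm (Section 4).
2. Find $E$, and approximate every row and column of each $Q_e$ (Section 5).
3. Refine these approximations (Section 6).

### 2.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For any array, $\|\cdot\|_2$ is the **root mean square** of its entries, and $\operatorname{avg}$ denotes an average over indices. The all-ones matrix is $J$, and the entrywise product is $\circ$. For a matrix $F$, $\operatorname{off}F$ is its off-diagonal part, and $F[I]$ is its principal submatrix on $I$.

Constants depend only on $d$ and $\kappa$. We write $X\preceq Y$, or $X=\tilde O(Y)$, if $|X|\le(\log n)^CY$ with probability $1-n^{-\omega(1)}$. Polynomially many such bounds hold simultaneously.

By moving signs into $U_v$ and rescaling, we assume that $\lambda_v>0$ and $\operatorname{avg}\lambda_v^2=1$. Put $\Lambda_v=\operatorname{diag}(\lambda_v)$ and $W_e=\sqrt n\,Q_e$, and put $W_{uv}=J$ if $uv\notin E$. Define functions on $[n]^V$ by
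$$\phi=\prod_{e\in E}W_e,\qquad\phi_e=\prod_{f\in E\setminus\{e\}}W_f,\qquad\psi=\phi\prod_v\lambda_v.$$
The algorithm first scales its input so that $\|\widetilde{\mathcal T}\|_2=1$. By Lemma 1(b) below, we then have $\mathcal T=\gamma\,(U_1\otimes\cdots\otimes U_d)\psi$ with $\gamma=1+\tilde O(n^{-1/2})$.

## 3 Estimates for Random Networks

Throughout, $G$ has minimum degree at least two and the coefficients are balanced.

We use two standard facts about Haar matrices [13]. First, by Gram–Schmidt, two prescribed rows of $W=W_e$ can be written as
$$(1+\epsilon_1)g,\qquad(1+\epsilon_2)g'+\epsilon_3g,\qquad\epsilon_k\preceq n^{-1/2},\tag{2}$$
where $g,g'$ are independent standard Gaussian vectors, independent of the sign of $\det W$. Second, conditionally on this sign, a function of $W$ that is $L$-Lipschitz in Frobenius norm deviates from its mean by more than $tL$ with probability at most $2e^{-ct^2}$.

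**Lemma 1.** *The following hold with probability $1-n^{-\omega(1)}$, for each $W=W_e$.*

*(a) All entries satisfy $|W|\le\log n$. In every row and column, the mean of $|W|$ is $\sqrt{2/\pi}+o(1)$, and for a given $t\ge n^{-1/2}$ a fraction $O(t)$ of the entries satisfy $|W|\le t$.*

*(b) For a fixed vector $z$ with bounded entries, of which $m$ are nonzero, $\sum_jz_j(W(i,j)^2-1)\preceq\sqrt m$. For $A\subseteq V$ and $E'\subseteq E$, uniformly in the indices at $A$,*
$$\operatorname*{avg}_{i_v:\,v\notin A}\ \prod_{v\notin A}\lambda_v^2\prod_{e\in E'}W_e^2=\big(1+\tilde O(n^{-1/2})\big)\prod_{e\in E',\ e\subseteq A}W_e^2.$$

*(c) $\|W\circ W-J\|\preceq\sqrt n$.*

*Proof.* Part (a) and the first claim of (b) follow from (2) and tail bounds for sums of independent variables.

For the second claim of (b), average over one vertex $v$ at a time, with all other indices fixed. This involves one column from each of several independent matrices. By (2), the average of $\lambda_v^2\prod_wW_{vw}^2$ is $1+\tilde O(n^{-1/2})$. The remaining factors are nonnegative, so this relative error persists.

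For (c), truncate the entries of $W\circ W$ at $\log^2n$. For unit vectors $x,y$, the truncated form $x^\top(W\circ W)y$ is $2\log n$-Lipschitz. Its mean is $x^\top Jy+o(1)$ for either sign of the determinant. Take a union bound over a net of $e^{O(n)}$ pairs. ∎

The next lemma transfers a Gaussian chaos inequality to Haar matrices.

**Lemma 2.** *Let $Y$ be a matrix of size polynomial in $n$, whose entries are multilinear forms with fixed coefficients in $q=O(1)$ matrix arguments. Fill the arguments from a family of independent matrices, each equal to $\sqrt p$ times a Haar matrix in $O(p)$, where $2\le p\le n$. Suppose that each matrix is used at most twice, and that if it is used twice, its two entries in every monomial lie in different rows.*

*The coefficients form a tensor with $q+2$ modes. Let $\sigma$ be the largest operator norm of a flattening that puts the row mode of $Y$ among the rows and the column mode of $Y$ among the columns. Then $\|Y\|\preceq\sigma$.*

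*Proof.* When the arguments are $q$ independent standard Gaussian matrices, [10, Theorem 2.4] gives $\mathbb E\|Y\|\le C(\log n)^{q/2}\sigma$. Gaussian hypercontractivity bounds the $L^k$ norm of $\|Y\|$ by $Ck^{q/2}\mathbb E\|Y\|$. Taking $k=\log^2n$, it suffices to show that passing to independent Gaussian arguments loses only a constant factor in each $L^k$ norm.

Let $H$ be a standard Gaussian $m\times p$ matrix with $m\le p$, and let $P$ be its polar factor. Rotation invariance gives $\mathbb E[H\mid P]=c_{m,p}\sqrt p\,P$. Hölder's inequality for the singular values gives $c_{m,p}\ge3^{-1/2}$. Thus Jensen's inequality handles a matrix that is used once.

Suppose that $W$ is used twice. Choose a uniformly random set $S$ of $\lfloor p/2\rfloor$ rows. Keep only the monomials whose first entry lies in a row of $S$ and whose second entry does not. Every monomial is kept with the same probability, which is at least $1/4$. So, by Jensen's inequality, it suffices to treat a fixed $S$.

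Given the rows in $S$, the other rows form a uniform orthogonal frame in the orthogonal complement, which has dimension at least $p/2$. As above, we may replace them by Gaussian rows in that complement. Adding independent centered variables can only increase the $L^k$ norm, so we may then replace them by full Gaussian rows. Next replace the rows in $S$ by Gaussian rows. Finally, add the missing rows of both arguments. ∎

**Lemma 3.** *Let $w_i$ and $w_i'$ be the rows of two independent matrices as in Lemma 2. Let $m\le p$, and let $B_{ii'}$ be fixed $p^2\times p^2$ matrices. The $m\times m$ matrix with zero diagonal and off-diagonal entries $(w_i\otimes w_i')^\top B_{ii'}(w_{i'}\otimes w_{i'}')$ has norm*
$$\preceq\sqrt m\,\max\|B_{ii'}\|_F+m\max\|B_{ii'}\|.$$

*Proof.* One flattening is the block matrix $(B_{ii'})_{i\ne i'}$, whose norm is at most $m\max\|B_{ii'}\|$. In every other flattening, $i$ or $i'$ occurs in both the row index and the column index. That flattening is block diagonal, and each block has Frobenius norm at most $\sqrt m\max\|B_{ii'}\|_F$. ∎

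We also need bounds for two copies of the network that differ at one or two vertices. Let $D\subset V$. Give each vertex of $D$ two indices, one for each copy, and require them to be different. Give every other vertex a single shared index. Multiply the two copies, fix some indices as a row index and some as a column index, and **sum** over the rest. We call the result a **doubled matrix**.

**Lemma 4.** *Let $a\ne b$. Let $Y$ be a doubled matrix, formed from $\psi$ or from $\phi$, whose row index consists of the two indices of $a$.*

1. *Let $D=\{a\}$. Omit the factor $W_e$ from the first copy, and use its two indices as the column index. Then $\|Y\|\preceq n^{d-2}$.*
2. *Let $D=\{a,b\}$, and use the indices of $b$ as the column index. Then $\|Y\|\preceq n^{d-3/2}$. If the minimum degree is at least three, then $\|Y\|\preceq n^{d-2}$.*
3. *Let $D=\{a\}$, and use the index of $b$ as the column index. If $\deg a\ge3$, then $\|Y\|\preceq n^{d-2}$.*

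*Proof.* Condition on the edges that do not meet $D$, and treat them as coefficients of size $\preceq1$. The remaining matrix entries are the edges of a graph on the $d+|D|$ indices. Let $s$ be the largest number of vertex-disjoint paths in this graph from row indices to column indices, allowing paths of length zero. Let $\beta$ count the vertices outside $D$ that are adjacent to $D$ or occur in the column index.

To bound a flattening in Lemma 2, replace all coefficients by their common upper bound. The flattening then becomes a tensor product over the indices, as in [10, Proposition 3.4]. An index contributes $1$, $\sqrt n$ or $n$ to the norm, according as it occurs on both sides, on one side, or on neither side. Exactly $d-|D|-\beta$ indices occur on neither side. Each of the $s$ paths contains an index that occurs on both sides. Hence
$$\|Y\|\preceq n^{d-(\beta+s)/2}.$$

In case 1, if $a\in e$, then $s=2$ and $\beta\ge2$. Otherwise $s$ is the number of ends of $e$ adjacent to $a$, and $\beta=\deg a+2-s$.

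In case 2, if $a\sim b$, then $s=2$ and $\beta\ge\deg a-1$. Otherwise, let $a$ and $b$ have $k$ common neighbors. Then $s=\min(2,k)$ and $\beta\ge\max(k,4-k)$.

In case 3, $\beta+s=\deg a+1$. ∎

## 4 Finding the Bases on the Dangling Edges

### 4.1 Nearly Diagonal Matrices

Let $F_b\psi$ denote the action of a matrix $F$ on mode $b$. For $a\ne b$, define
$$\mathcal R_{ab}(F)(i,i')=\operatorname*{avg}_{r\in[n]^{V\setminus a}}\psi(i,r)\,(F_b\psi)(i',r),\qquad\rho_a=\mathcal R_{ab}(\mathrm{Id}),$$
$$\mathcal S_{ab}(F)=\sqrt n\ \mathcal R_{ab}\Big(F-\frac{\operatorname{tr}(F\rho_b)}{\operatorname{tr}\rho_b}\,\mathrm{Id}\Big).$$
These maps preserve symmetry, and $\|\mathcal R_{ab}(F)\|\le\|F\|\|\rho_a\|$. In the Frobenius inner product, their adjoints are $\mathcal R_{ba}$ and $\mathcal S_{ba}$. The constructions commute with orthogonal changes of basis. We can therefore compute them from the input and analyze them in the bases $U_v$.

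Choose two edges at $a$, with rows $w_i$ and $w_i'$, and condition on all other edges. Then $\psi(i,\cdot)=L_i(w_i\otimes w_i')$ for a linear map with $\|L_i\|\preceq n^{(d-3)/2}$. So $\operatorname{off}\mathcal R_{ab}(F)$ has the form in Lemma 3, with
$$B_{ii'}=n^{1-d}L_i^\top F_bL_{i'},\qquad\|B_{ii'}\|\preceq n^{-2}\|F\|.\tag{3}$$
For fixed $F$ and a fixed set $I$ of size $m$, it follows that
$$\|\operatorname{off}\mathcal R_{ab}(F)[I]\|\preceq\frac{\sqrt m}{n}\|F\|.\tag{4}$$
Together with Lemma 1(b), this gives
$$\|\rho_a-\Lambda_a^2\|\preceq n^{-1/2}.\tag{5}$$
The estimate (5) does not locate individual basis vectors, since most gaps between the entries of $\Lambda_a^2$ are $O(1/n)$.

Put $\delta=n^{-1/3}$. For a symmetric matrix $H$ with eigenvalues $h_k$, the **filter** $\mathcal F_H(N)$ multiplies the $(k,k')$ entry of $N$, in an eigenbasis of $H$, by $(1-|h_k-h_{k'}|/\delta)_+$.

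Fix a vertex $a$. For all $b\ne a$ and $1\le l\le300$, define
$$M_{b,l}=\begin{cases}\mathcal S_{ab}\mathcal S_{ba}\mathcal S_{ab}(\Gamma_l)&\text{in case (A)},\\ \mathcal F_{\rho_a}\big(\mathcal S_{ab}(\rho_b^{\,l})\big)&\text{in case (B)}.\end{cases}\tag{6}$$
Here the $\Gamma_l$ are independent standard Gaussian vectors in the space of symmetric matrices.

**Proposition 1.** *With probability $1-O(1/n)$, there are diagonal matrices $D_{b,l}$ with $\|D_{b,l}\|\preceq1$ such that*
$$\|M_{b,l}-D_{b,l}\|\le n^{-1/7},\qquad\max_{b,l}|D_{b,l}(i,i)-D_{b,l}(i',i')|\ge n^{-1/100}\quad(i\ne i').$$
*This remains true when (6) is computed from $\widetilde{\mathcal T}$.*

In Sections 4.2 and 4.3 we prove the proposition for $\psi$, with the first bound improved to $\preceq n^{-1/6}$. The last sentence then follows. Indeed, the factor $\gamma$ rescales the matrices by $1+\tilde O(n^{-1/2})$. By Cauchy–Schwarz, the noise changes $\rho_v$ by $O(n\nu)$ in Frobenius norm. It changes $\mathcal S_{ab}$, an operator of norm $O(n^{3/2})$, by $O(n^{3/2}\nu)$. In case (A) we will see that $\|\mathcal S_{ab}\|\preceq1$, and $\|\Gamma_l\|_F\preceq n$. So in both cases the matrices change by $\preceq n^{-1/2}$ before any filtering. The change in the filter is covered by (9) below.

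### 4.2 Minimum Degree Three

*Proof of Proposition 1 in case (A).* Write $\mathcal S=\mathcal S_{ab}$, and split its domain and range into diagonal and off-diagonal parts. By Lemma 1(b), the block from diagonal matrices to diagonal matrices has entries
$$n^{-1/2}\lambda_a(i)^2\lambda_b(j)^2\big(W_{ab}(i,j)^2-1\big)+\tilde O(1/n).\tag{7}$$
By Lemma 1(c), this block has norm $\preceq1$.

The other three blocks of $\mathcal R_{ab}$ are $n^{1-d}$ times doubled matrices. By parts 2 and 3 of Lemma 4, they have norm $\preceq1/n$. Applying this to the identity gives $\|\operatorname{off}\rho_a\|_F\preceq n^{-1/2}$, and likewise for $b$. Therefore the other three blocks of $\mathcal S$ have norm $\preceq n^{-1/2}$.

*The off-diagonal part.* The block bounds give $\|\mathcal S\Gamma_l\|_F\preceq\sqrt n$. Hence $F=\mathcal S^*\mathcal S\Gamma_l$ satisfies $\|\operatorname{off}F\|_F\preceq1$, and so $\|\mathcal S(\operatorname{off}F)\|\preceq n^{-1/2}$.

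For the diagonal part of $F$, use (3) with two edges at $a$ that avoid $b$. The argument $e_je_j^\top$ then gives $\|B_{ii'}\|\preceq n^{-3}$. Lemma 3 and (5) yield $\|\operatorname{off}\mathcal S(e_je_j^\top)\|\preceq1/n$. Given the network, the diagonal of $F$ is a centered Gaussian vector whose covariance has norm $\preceq1$. Comparison with an isotropic Gaussian vector, and the case $q=1$ of [10, Theorem 2.4], give
$$\Big\|\sum_jF(j,j)\operatorname{off}\mathcal S(e_je_j^\top)\Big\|\preceq n^{-1/2}.$$
Thus $\|\operatorname{off}M_{b,l}\|\preceq n^{-1/2}$. Let $D_{b,l}$ be the diagonal part of $M_{b,l}$. Its entries are conditionally Gaussian with variance $\preceq1$.

*Separation.* Take $b\sim a$ and $Z=(e_ie_i^\top-e_{i'}e_{i'}^\top)/\sqrt2$. By (7) and (2), $\|\mathcal S^*Z\|_F\ge c$. Jensen's inequality gives
$$\operatorname{Var}\langle Z,M_{b,l}\rangle=\langle Z,(\mathcal S\mathcal S^*)^3Z\rangle\ge\|\mathcal S^*Z\|_F^6\ge c^6.$$
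The $300$ differences are conditionally independent. They are all smaller than $n^{-1/100}$ with probability $O(n^{-3})$. A union bound over $i,i'$ finishes the proof. ∎

### 4.3 Spread Coefficients

*Proof of Proposition 1 in case (B).* Put
$$f_l(\rho)=\rho^l-\frac{\operatorname{tr}\rho^{l+1}}{\operatorname{tr}\rho}\,\mathrm{Id}.$$
On the set $\|\rho-\Lambda_b^2\|\le1/2$, this map is $O(1)$-Lipschitz in both operator and Frobenius norm. Write $f_l(\rho_b)=F_0+F_1$, where $F_0=f_l(\Lambda_b^2)$. Then $F_0$ is deterministic and diagonal, $\operatorname{tr}(F_0\Lambda_b^2)=0$, and $\|F_1\|\preceq n^{-1/2}$.

Let $N=\sqrt n\,\mathcal R_{ab}(F_0+F_1)$, so that $M_{b,l}=\mathcal F_{\rho_a}(N)$. Lemma 1(b) and (4) give $\|N\|\preceq1$. Let $D_{b,l}$ be the diagonal part of $N$.

**Step 1: Small principal submatrices.** Let $I$ be a fixed set of size $m=\lceil\kappa n^{2/3}\rceil$. We claim that
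$$\|\operatorname{off}N[I]\|\preceq n^{-1/6}.\tag{8}$$
The contribution of $F_0$ is $\preceq\sqrt{m/n}$ by (4). We cannot apply (4) to $F_1$, since $F_1$ depends on the network. Instead we remove its dependence on the slices in $I$. Let $P_I$ be the coordinate projection, and set
$$\rho'=\rho_b-\mathcal R_{ba}(P_I)+\Big(\frac1n\sum_{i\in I}\lambda_a(i)^2\Big)\Lambda_b^2.$$
This matrix does not depend on the rows in $I$ of any edge at $a$.

By Lemma 1(b), the diagonal entries of $\rho_b-\rho'$ are $\preceq\sqrt m/n$. For the off-diagonal part, use (3) at the vertex $b$, with the argument $P_I$. Each $n^2B_{jj'}$ is diagonal. Its entries are $\preceq1$, and their mean absolute value is $\preceq m/n$. Hence $\|B_{jj'}\|_F\preceq\sqrt m\,n^{-3/2}$, and Lemma 3 gives
$$\|\rho_b-\rho'\|\preceq\sqrt m/n.$$
Thus replacing $F_1$ by $F'=f_l(\rho')-F_0$ changes $N$ by $\preceq\sqrt{m/n}$. Also $\|F'\|\preceq n^{-1/2}$.

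Now rotate the rows in $I$ of two edges at $a$ by independent Haar matrices in $O(m)$. This changes neither the law of the network nor $F'$. Condition on everything except the two rotations, and apply Lemma 3 with $p=m$. The coefficient matrices are $(n/m)^2$ times compressions of those in (3), so their norms are $\preceq m^{-2}\|F'\|$. We obtain
$$\sqrt n\,\|\operatorname{off}\mathcal R_{ab}(F')[I]\|\preceq\sqrt{n/m}\,\|F'\|\preceq m^{-1/2}.$$
This proves (8).

**Step 2: The filter.** Partition the real line into intervals of length $\delta$, with a uniformly random shift, and group the indices $i$ by the interval that contains $\lambda_a(i)^2$. Then $\mathcal F_{\Lambda_a^2}(N)$ is the expected block diagonal part of $N$. At most $n^2$ different blocks occur, and each lies in a fixed set of size $m$. So (8) gives $\|\mathcal F_{\Lambda_a^2}(N)-D_{b,l}\|\preceq n^{-1/6}$.

We also have $\mathcal F_H(N)=\int e^{\mathrm itH}Ne^{-\mathrm itH}\,d\pi(t)$, where $\pi$ has the probability density $(1-\cos\delta t)/(\pi\delta t^2)$. Since $\|e^{\mathrm itH}-e^{\mathrm itH'}\|\le\min(2,|t|\,\|H-H'\|)$,
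$$\|\mathcal F_H(N)-\mathcal F_{H'}(N)\|\le Cx\log(1/x)\,\|N\|\quad\text{if }\|H-H'\|\le x\delta,\ x\le\tfrac12.\tag{9}$$
By (5), we conclude that $\|M_{b,l}-D_{b,l}\|\preceq n^{-1/6}$.

**Step 3: Separation.** Take $b\sim a$, and let $w_i$ be the rows of $W=W_{ab}$. Condition on the other edges and on the sign of $\det W$. Define
$$\rho^{(i)}(j,j')=\operatorname*{avg}_r\psi(i,j,r)\psi(i,j',r).$$
Then $\rho_b=\operatorname{avg}_i\rho^{(i)}$ and $D_{b,l}(i,i)=n^{-1/2}\langle F_0+F_1,\rho^{(i)}\rangle$.

We can write $\rho^{(i)}=\operatorname{diag}(w_i)K_i\operatorname{diag}(w_i)$, where $K_i$ does not depend on $W$. Lemma 1(b) gives $K_i(j,j)=\lambda_a(i)^2\lambda_b(j)^2+\tilde O(n^{-1/2})$. Moreover, $\|K_i\|\preceq1$. To see this, bound the factors away from $b$ in the quadratic form of $K_i$ by their maxima. What remains is the form of $\Lambda_b^2$, because $b$ has another edge and that edge has orthogonal rows.

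We first show that the $F_1$ term is nearly constant in $W$. Consider two values of $W$ that satisfy (5) at $b$ and have entries at most $\log n$. With $\Delta$ denoting differences between them,
$$\|\Delta\rho^{(i)}\|_F\preceq|\Delta w_i|,\qquad\|\Delta F_1\|_F\preceq\|\Delta\rho_b\|_F\preceq n^{-1/2}\|\Delta W\|_F.$$
We have $\|\rho^{(i)}\|_F\preceq\sqrt n$ and $\|F_1\|_F\preceq1$. So $n^{-1/2}\langle F_1,\rho^{(i)}\rangle$ is $\tilde O(n^{-1/2})$-Lipschitz on this set. Extend it to all $W$ with the same Lipschitz constant. By concentration, it equals a constant plus $\tilde O(n^{-1/2})$.

For the $F_0$ term, let $z_j\in\mathbb R^{300}$ have the coordinates $\lambda_b(j)^2f_l(\Lambda_b^2)(j,j)$. These vectors are bounded and sum to zero. Apply (2) to the rows $i$ and $i'$, and apply the first claim of Lemma 1(b) to the errors in $K_i(j,j)$. The vector of differences $D_{b,l}(i,i)-D_{b,l}(i',i')$ becomes
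$$\frac{\lambda_a(i)^2}{\sqrt n}\sum_jz_jg_j^2-\frac{\lambda_a(i')^2}{\sqrt n}\sum_jz_jg_j'^2+\text{constant}+\tilde O(n^{-1/2}).\tag{10}$$

For a unit vector $\omega$, we have $\langle\omega,z_j\rangle=\lambda_b(j)^2P(\lambda_b(j)^2)$, where $P(x)=\sum_l\omega_lx^l+\text{constant}$. The set $\{x\in[0,\kappa]:|P(x)|\le c_0\}$ is a union of at most $300$ intervals. By the Remez inequality, its length is $O(c_0^{1/300})$. Since the coefficients are spread, $|\langle\omega,z_j\rangle|\ge c$ for at least half of the $j$.

The characteristic function of $n^{-1/2}\sum_jz_jg_j^2$ at $\omega\in\mathbb R^{300}$ is therefore bounded by $(1+4c^2|\omega|^2/n)^{-n/8}$. This bound has integral $O(1)$, so the first term of (10) has a density bounded by a constant. It is independent of the second term. Hence all coordinates of (10) are smaller than $n^{-1/100}$ with probability $O(n^{-3})$. A union bound finishes the proof. ∎

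### 4.4 Joint Diagonalization in Operator Norm

The refinement step needs the whole basis to be accurate in operator norm. This is stronger than accuracy of each vector.

**Lemma 5.** *Let $R=O(1)$, and let $M_1,\dots,M_R$ be symmetric, with $\|M_l-D_l\|\le\epsilon$ for diagonal $D_l$. Suppose that the points $y_i=(D_l(i,i))_l$ have pairwise $\ell^\infty$ distance at least $s$, and that $\epsilon/s$ is sufficiently small. In time polynomial in $n$ and $\max_l\|M_l\|/\epsilon$, one can find an orthogonal matrix within $O(\epsilon/s)$ of a signed permutation matrix in operator norm. The procedure does not use the coordinate basis.*

*Proof.* For $x\in(\epsilon\mathbb Z)^R$, let $\ell(x)^2$ be the smallest eigenvalue of $\sum_l(M_l-x_l)^2$. Thus $\ell(x)$ is the smallest singular value of the stacked matrices $M_l-x_l$. It is within $\sqrt R\,\epsilon$ of $\min_i|x-y_i|$.

Accept $x$ if $\ell(x)\le2\sqrt R\,\epsilon$. The accepted points form $n$ clusters, one within $3\sqrt R\,\epsilon$ of each $y_i$. They can be found one coordinate at a time, since the same test on the first $k$ matrices accepts only $O(n)$ prefixes. Choose a point $x_i$ in each cluster and a unit eigenvector $v_i$ for $\ell(x_i)^2$. After choosing signs, $|v_i-e_i|=O(\epsilon/s)$.

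Let $\chi(t)=2s^{-1/2}\cos(2\pi t/s)$ for $|t|\le s/4$, and let $\chi(t)=0$ elsewhere. This function has unit norm in $L^2(\mathbb R)$, and its derivative has norm $O(1/s)$. Define an isometry from $\mathbb R^n$ into $L^2(\mathbb R^R;\mathbb R^n)$ by
$$(\mathcal Vv)(t)=\chi(t_R-M_R)\cdots\chi(t_1-M_1)v,$$
and define $\mathcal V_0$ in the same way from the $D_l$. Plancherel's theorem and the bound $\|e^{\mathrm i\omega M_l}-e^{\mathrm i\omega D_l}\|\le|\omega|\epsilon$ give $\|\mathcal V-\mathcal V_0\|=O(\epsilon/s)$.

Define $\mathcal B$ by $(\mathcal Be_i)(t)=v_i\prod_l\chi(t_l-x_{i,l})$. Each function $(\mathcal B-\mathcal V_0)e_i$ has norm $O(\epsilon/s)$, and these functions have disjoint supports. Hence $\|\mathcal B-\mathcal V_0\|=O(\epsilon/s)$, and so $\|\mathcal V^*\mathcal B-\mathrm{Id}\|=O(\epsilon/s)$.

With $k(y)=\int\chi(t)\chi(t-y)\,dt$, the $i$th column of $\mathcal V^*\mathcal B$ is
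$$k(M_1-x_{i,1})\cdots k(M_R-x_{i,R})\,v_i.$$
We compute these columns and return the polar factor. ∎

Applying Lemma 5 to Proposition 1, we obtain orthogonal matrices $\tilde U_v$ such that, for equivalent parameters,
$$\|\tilde U_v-U_v\|\le n^{-1/8}.\tag{11}$$
The required permutations and sign changes do not affect the estimates used below.

## 5 Finding the Graph and the Internal Edges

Put $\tau=n^{-1/(16d^2)}$ and $\eta=\tau^{1/3}$. Let $A_1^*=\gamma U_1\Lambda_1$, and let $A_v^*=U_v\Lambda_v$ for $v\ge2$. Then $\mathcal T=(\bigotimes_vA_v^*)\phi$.

**Proposition 2.** *Given (11), one can compute $E$, matrices $\tilde A_v$, and a matrix $\tilde Z_{uv}$ for each orientation of each edge, with the following property. For equivalent parameters, $\|\tilde A_v-A_v^*\|\le\eta/2$, and every row of $\tilde Z_{uv}-W_{uv}$ has root mean square at most $\eta/2$.*

*Proof.* Let $\tilde\psi=(\bigotimes_v\tilde U_v^\top)\widetilde{\mathcal T}$. For every slice in every mode,
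$$\|\tilde\psi(i,\cdot)-\psi(i,\cdot)\|_2=O(n^{-1/8}).\tag{12}$$
This follows from (11). In the sliced mode $v$, we use $\|\sum_ix_i\psi(i,\cdot)\|_2^2\le\|\rho_v\|\,|x|^2$.

**Magnitudes.** Define
$$\tilde\lambda_v(i)=\|\tilde\psi(i,\cdot)\|_2,\qquad Y_{uv}(i,j)=\frac{\|\tilde\psi(i,j,\cdot)\|_2}{\tilde\lambda_u(i)\tilde\lambda_v(j)}.$$
By (12) and Lemma 1(b), $\tilde\lambda_v(i)-\lambda_v(i)\preceq n^{-1/8}$. For the same reason, every row of $Y_{uv}-|W_{uv}|$ has root mean square $\preceq n^{-1/8}$. For a non-edge, $\|Y_{uv}-J\|_2=o(1)$. For an edge, Lemma 1(a) gives $\|Y_{uv}-J\|_2^2=2-2\sqrt{2/\pi}+o(1)>1/4$. This determines $E$.

**Signs on the edges.** We write $\approx$ for sign arrays that differ in a fraction $O(\tau)$ of their entries. Let $\sigma$, $\tilde\sigma$ and $\sigma_e$ be the signs of $\psi$, $\tilde\psi$ and $W_e$. By Lemma 1(a), $|\psi|\ge c\tau^{|E|}\ge cn^{-1/32}$ outside a fraction $O(\tau)$ of each slice. Thus (12) gives $\tilde\sigma\approx\sigma$ on every slice.

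If a sign matrix is $\approx xy^\top$, we can find sign vectors $(\hat x,\hat y)\approx\pm(x,y)$. Indeed, we try each column as $\hat x$, choose $\hat y$ by majority, and keep the best fit. We call this **decoding**.

Fix an oriented edge $uv$ and an index $i$ at $u$. As a matrix in $j$ and $r$,
$$\sigma(i,j,r)\sigma(1,j,r)=\sigma_{uv}(i,j)\sigma_{uv}(1,j)\cdot(\text{a sign depending only on }i,r).$$
Decoding the corresponding matrix for $\tilde\sigma$ gives the $i$th row of a sign matrix $P_{uv}$. For some sign vectors $\alpha_{uv},\beta_{uv}$, and for every $i$,
$$P_{uv}(i,\cdot)\approx\alpha_{uv}(i)\,\sigma_{uv}(i,\cdot)\circ\beta_{uv}.$$

Next we align the two orientations. We have
$$P_{uv}\circ P_{vu}^\top\approx(\alpha_{uv}\circ\beta_{vu})(\beta_{uv}\circ\alpha_{vu})^\top.$$
Decode this matrix to get $(\hat x,\hat y)$. Multiply the rows of $P_{uv}$ by the entries of $\hat x$, and the rows of $P_{vu}$ by the entries of $\hat y$. Put $s_{uv}=\hat x\circ\alpha_{uv}$ and $s_{vu}=\hat y\circ\alpha_{vu}$. Then $(s_{uv},s_{vu})\approx\pm(\beta_{vu},\beta_{uv})$. Absorb this last sign into $s_{uv}$, and set
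$$W_{uv}'=\operatorname{diag}(s_{uv})\,W_{uv}\operatorname{diag}(s_{vu}).$$
Every row of $P_{uv}$ is now $\approx$ the sign of the corresponding row of $W_{uv}'$, in both orientations. So $\tilde Z_{uv}=P_{uv}\circ Y_{uv}$ approximates every row of $W_{uv}'$ with root mean square error $\preceq\sqrt\tau$.

**Signs at the vertices.** Put $s_v(i)=\prod_{w\sim v}s_{vw}(i)$, so that $\psi=\prod_vs_v\lambda_v\prod_eW_e'$. For every $i$, the sign $\hat s_v(i)=s_v(i)s_v(1)$ is the majority value over $r$ of
$$\tilde\sigma(i,r)\tilde\sigma(1,r)\prod_{w\sim v}P_{vw}(i,r_w)P_{vw}(1,r_w).$$
The remaining sign $\prod_vs_v(1)$ is the majority value of $\tilde\sigma\prod_v\hat s_v\prod_eP_e$, with each edge oriented arbitrarily. Absorb it into $\hat s_1$. Then $(U_v\operatorname{diag}(\hat s_v),\lambda_v,W_e'/\sqrt n)$ are equivalent parameters, and we take $\tilde A_v=\tilde U_v\operatorname{diag}(\hat s_v\circ\tilde\lambda_v)$. ∎

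## 6 Refining the Decomposition

### 6.1 A Constrained Gauss–Newton Iteration

Consider tuples $\theta=(A_v,Z_e)$ of arbitrary $n\times n$ matrices, with $Z_{vu}=Z_{uv}^\top$, and the norm
$$\|\theta\|^2=\sum_v\frac{\|A_v\|_F^2}{n}+\sum_e\|Z_e\|_2^2.$$
Let $\Phi(\theta)$ be the following list of arrays, each measured in $\|\cdot\|_2$:

- the tensor $(\bigotimes_vA_v)\prod_eZ_e$;
- for each oriented edge, the vector of the mean squares of the rows of $Z_{uv}$;
- for each $v\ge2$, the number $\|A_v\|_F^2/n$.

The last two items fix the scalings. Let $\theta^*=(A_v^*,W_e)$ be the parameters of Proposition 2, so that $\Phi(\theta^*)=(\mathcal T,1,1)$. Put $y=(\widetilde{\mathcal T},1,1)$.

Let $\mathcal K$ be the convex set of all $\theta$ such that:

- $\|A_v-\tilde A_v\|\le\eta$;
- all entries of $Z_e$ have absolute value at most $2\log n$;
- every row of $Z_{uv}-\tilde Z_{uv}$ has root mean square at most $\eta$, in both orientations.

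This set contains a ball of inverse polynomial radius around $\theta^*$. Starting from any $\theta_0\in\mathcal K$, let $\theta_{t+1}$ minimize $\|L_t(\theta)-y\|$ over $\mathcal K$ to within $\varepsilon$, where
$$L_t(\theta)=\Phi(\theta_t)+\Phi'(\theta_t)(\theta-\theta_t).$$
The ellipsoid method does this in polynomial time.

**Lemma 6.** *There is a constant $c>0$ such that $\|\Phi'(\theta^*)\Delta\|\ge c\|\Delta\|$ for all $\Delta$.*

*Proof.* Let $\|\Delta\|=1$. Write its components as $A_v^*(\xi_v+\operatorname{diag}h_v)$ and $X_e$, where $\xi_v$ has zero diagonal. The derivative of the tensor is $(\bigotimes_vA_v^*)\Psi$, with
$$\Psi=\sum_v\xi_v\phi+\sum_vh_v\phi+\sum_eX_e\phi_e.$$
Here $\xi_v$ acts on mode $v$, while $h_v$ and $X_e$ multiply entrywise. The matrices $A_v^*$ have bounded norms and bounded inverses. Let $\zeta$ be the norm of the derivative of the other components of $\Phi$. It suffices to prove that $\|\Psi\|_2+\zeta\ge c$.

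We expand $\|\Psi\|_2^2$. By (5) with unit coefficients, $\|\xi_v\phi\|_2^2=(1+o(1))\|\xi_v\|_F^2/n$. Parts 1 and 2 of Lemma 4 give
$$\operatorname{avg}\big[(\xi_a\phi)X_e\phi_e\big]\preceq n^{-2}\|\xi_a\|_F\|X_e\|_F,\qquad\operatorname{avg}\big[(\xi_a\phi)(\xi_b\phi)\big]\preceq n^{-3/2}\|\xi_a\|_F\|\xi_b\|_F$$
for $a\ne b$. Both bounds are $O(n^{-1/2})$. The first also covers $h_v\phi=(h_vW_e)\phi_e$ for an edge $e$ at $v$.

Every remaining term is an average of $f\,f'$ times a product of factors $W_g^2$. Here $f$ and $f'$ depend on vertex sets $S$ and $S'$, each a vertex or an edge, and $g$ ranges over the edges other than $S$ and $S'$. Lemma 1(b) averages out the vertices outside $S\cup S'$, with error $o(1)$. Each edge $g$ that is left joins $S\setminus S'$ to $S'\setminus S$. By Lemma 1(c) and Cauchy–Schwarz, replacing $W_g^2$ by $1$ also costs $o(1)$.

After these replacements, a cross term involving $X_e$ contains $X_eW_e$. Average it over an end of $e$ on which the other factor does not depend. The result is half the derivative of a row or column mean square of $Z_e$. So each such term is $O(\zeta)$, and
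$$\|\Psi\|_2^2=\sum_v\frac{\|\xi_v\|_F^2}{n}+\sum_e\|X_e\|_2^2+\sum_v\operatorname{Var}h_v+\Big(\sum_v\operatorname{avg}h_v\Big)^2+O(\zeta)+o(1).$$

For $v\ge2$, the derivative of $\|A_v\|_F^2/n$ is $2\operatorname{avg}(\lambda_v^2h_v)$. Hence $|\operatorname{avg}h_v|\le\zeta+\kappa\sqrt{\operatorname{Var}h_v}$. The squared sum above then controls $\operatorname{avg}h_1$ as well. Altogether, $1\le C(\|\Psi\|_2^2+\zeta+\zeta^2)+o(1)$. ∎

**Lemma 7.** *For $\theta_t,\theta\in\mathcal K$,*
$$\|L_t(\theta)-\Phi(\theta^*)-\Phi'(\theta^*)(\theta-\theta^*)\|\preceq\eta\,\big(\|\theta_t-\theta^*\|+\|\theta-\theta^*\|\big).$$

*Proof.* The tensor component of $\Phi$ is multilinear. Expand it around $\theta^*$. The remainder is a bounded number of terms, and in each of them at least two arguments are components of $\theta_t-\theta^*$ or $\theta-\theta^*$. Call these arguments differences. All vertex arguments have bounded operator norm, and all edge arguments have entries $\preceq1$. There are three cases.

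- There are differences $X_e,X_f$ on two edges. Averaging first over an end of $f$ outside $e$ gives $\|X_eX_f\|_2\le2\eta\|X_e\|_2$.
- There is exactly one edge difference $X_e$. Then some vertex argument is a difference, of operator norm at most $2\eta$. The term is $\preceq\eta\|X_e\|_2$.
- There is no edge difference. Then two vertex arguments are differences. Bound one of them by $2\eta$ in operator norm. For the other, say $B$, (5) gives $\|B_v\phi\|_2\le C\|B\|_F/\sqrt n$.

The other components of $\Phi$ are quadratic. Their remainders are normalized inner products of two differences, taken row by row in the case of $Z_{uv}$. Cauchy–Schwarz gives the same bound. ∎

### 6.2 The Complete Algorithm

*Proof of Theorem 1.* The events used above hold together with probability $1-O(1/n)$. Propositions 1 and 2 and Lemma 5 give $E$ and the set $\mathcal K$.

Put $r_t=\|\theta_t-\theta^*\|$. Since $\theta^*\in\mathcal K$, we have $\|L_t(\theta_{t+1})-y\|\le\|L_t(\theta^*)-y\|+\varepsilon$. Also $\|\Phi(\theta^*)-y\|\le2\nu$. Lemmas 6 and 7 now give
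$$c\,r_{t+1}\le\tilde O(\eta)(r_t+r_{t+1})+4\nu+\varepsilon.$$
For large $n$, this implies $r_{t+1}\le r_t/2+C(\nu+\varepsilon)$. After $O(1+\log(1/\varepsilon))$ iterations, $r_t=O(\nu+\varepsilon)$.

Let $\hat\lambda_v$ list the column norms of $A_v$, which are bounded away from zero on $\mathcal K$. Let $\hat U_v$ and $\hat Q_e$ be the polar factors of $A_v\operatorname{diag}(\hat\lambda_v)^{-1}$ and $Z_e/\sqrt n$. A polar factor is a nearest orthogonal matrix, so taking it at most doubles the Frobenius error. Restoring the known overall scale in $\hat\lambda_1$ gives the stated bounds. ∎

**Algorithm 1: Decomposition of an Orthogonal Tensor Network**

*Input:* a tensor $\widetilde{\mathcal T}$, an accuracy $\varepsilon$, and the case (A) or (B).

*Output:* the edge set $E$ and the parameters $\hat U_v,\hat\lambda_v,\hat Q_e$.

1. Scale $\widetilde{\mathcal T}$ to have root mean square one.
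2. For each vertex $a$, form the matrices (6) and compute $\tilde U_a$ by Lemma 5.
3. Compute $\tilde\psi$, and read off $E$ from the matrices $Y_{uv}$.
4. Decode the signs to obtain $\tilde A_v$ and $\tilde Z_{uv}$.
5. Run the iteration of Section 6.1.
6. Return the column norms and polar factors, with the scale restored.

### 6.3 Remarks

We have not optimized any exponent, and the value of $n_0$ given by the proof is very large. The theorem is an asymptotic guarantee, and we make no claim about practical performance. Its assumption on the $Q_e$ is also stronger than genericity: the conclusion holds with high probability, not with probability one.

## 7 Conclusion and Future Work

We showed that cycles do not prevent the efficient decomposition of orthogonal tensor networks. For a fixed simple graph of minimum degree at least two, with one dangling edge at each vertex, a random network of large dimension can be recovered in polynomial time under either coefficient condition of Theorem 1. Each of the following problems concerns a restriction that our proof needs.

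**Problem 2.** Can a random orthogonal ring of length three be decomposed in polynomial time when all its coefficients are equal?

In that case the filter of Section 4.3 gives no gain.

**Problem 3.** Which random orthogonal networks can be decomposed in polynomial time when some vertices have no dangling edge?

**Problem 4.** Does Theorem 1 hold when the tensors at the vertices are symmetric?

For symmetric vertices, the matrices $Q_e$ around a cycle multiply to the identity, so they are not independent.

**Problem 5.** For graphs of bounded degree, can $n_0$ be chosen independently of the number of vertices?
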